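# On Causes That Pass for Effects in the Multivariate Post-Nonlinear Causal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The post-nonlinear (PNL) causal model separates a cause from its effect except in five situations, which Zhang and Hyvärinen listed for two variables. In this paper we extend their theorem to any number of variables. We give a necessary and sufficient condition for a variable that has children to be also a PNL effect of all the other variables. Neither faithfulness nor additivity of the mechanisms is assumed. The two-variable list turns out to be too short: an infinite hierarchy of further disturbance distributions appears, together with non-invertible mechanisms, and we determine both exactly. Every non-identifiable model contains one of the situations in our list, and every listed situation becomes non-identifiable when one variable is added. We also find all equivalent causal orderings when two families of disturbances are absent. Finally, we exhibit a three-variable distribution with exactly two causal graphs, which disagree on every edge.

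## 1 INTRODUCTION

Conditional independences usually leave part of a causal graph undirected. Restricting how each variable depends on its causes and its disturbance can settle the remaining directions. To rely on such a restriction, one needs to know when it fails.

The PNL causal model on a directed acyclic graph (DAG) can be written as

$$u_j(x_j)=f_j(pa_j)+e_j,\qquad j=1,\dots,n. \tag{1}$$

Here $pa_j$ are the parents of $x_j$, the disturbances $e_j$ are independent, and $u_j^{-1}$ is the measurement distortion. The additive noise model of Hoyer et al. (2009) is the undistorted case. For $n=2$, Theorem 8 of Zhang and Hyvärinen (2009) states that both directions can hold only in five situations. In all of them the disturbance is Gaussian, log-gamma or log-beta-prime.

For larger graphs, Peters et al. (2011, 2014) proved identifiability under the assumption that every edge remains identifiable, as a two-variable model, after suitable conditioning. Xia et al. (2026) use a condition of the same kind for location-scale models. These conditions are sufficient, and they do not describe the exceptions. Rothenhäusler et al. (2018) described all equivalent models, but for Gaussian disturbances, no distortion, and functions $f_j$ that are additive in the parents.

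This paper addresses two problems left open by that work. The first is to find all situations in which a cause passes for an effect of the remaining variables. For $n=2$ this is the subject of Zhang and Hyvärinen's theorem. In general it is exactly the way in which the search for childless variables (Peters et al., 2014; Uemura et al., 2022) can be misled with unlimited data. We solve this problem for every $n$ (Theorem 9). The main new phenomenon is that one child can cancel the asymmetry created by another.

The second problem is to describe all models that generate a given distribution. We solve it when no disturbance is log-gamma or log-beta-prime (Theorem 12). With those disturbances present we obtain the obstructions to identifiability, but not the whole equivalence class. An example shows that this class need not be connected by single edge reversals.

## 2 IDENTIFIABILITY

Each variable takes values in an open interval. A *coordinate* is a three times differentiable bijection from that interval onto $\mathbb R$ with non-vanishing derivative. All models, true or competing, are assumed to satisfy the following.

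**A1.** Each $u_j$ is a coordinate, each $f_j$ is three times differentiable, and each $e_j$ has a positive, three times differentiable density on $\mathbb R$.

**A2.** Each $f_j$ depends on all of its arguments.

A model is *identifiable* if no model with a different DAG has the same distribution. We make no assumption on the zeros of $(\log p_{e_j})''$ or of the derivatives of $f_j$.

**Notation.** The variables are numbered in a causal ordering, and $x_{-i}$ denotes all of them except $x_i$. For a polynomial $P$ with all roots in $(-\infty,0]$, let $[P]$ be the measure $\sum\delta_r$, summed over the roots $-r$ with multiplicity.

**Definition 1** *A variable $x_i$ is reversible if it has a child and*

$$v(x_i)=g(x_{-i})+\tilde e,\qquad \tilde e\text{ independent of }x_{-i}, \tag{2}$$

*for some $v$, $g$ and $\tilde e$ as in A1.*

**Definition 2** *A positive variable $\varepsilon$ is Lauricella if its density is proportional to*

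$$\varepsilon^{d-1}e^{-\kappa\varepsilon}\prod_{m=1}^{N}(1+\rho_m\varepsilon)^{-b_m}, \tag{3}$$

*where $N\ge0$, $\kappa\ge0$, $d,b_m,\rho_m>0$, and the $\rho_m$ are distinct. We put $b=\sum_m b_m$; integrability requires $\kappa>0$ or $d<b$. A disturbance $e$ is log-Lauricella if $\exp(\lambda e)$ is Lauricella for some $\lambda\ne0$.*

The case $N=0$ is the gamma distribution, and $N=1$, $\kappa=0$ is the scaled beta-prime distribution. We call Gaussian, log-gamma and log-beta-prime disturbances *classical*. Zhang and Hyvärinen call the last two "log-mix-lin-exp" and "generalized mixture of two exponentials". The densities (3) belong to the hyperbolically completely monotone class of Bondesson (1992). The case $N=1$, $\kappa>0$ is the Kummer distribution, which has other independence properties (Piliszek & Wesołowski, 2016).

**Definition 3** *A real rational function $R$ is admissible if it maps $\mathbb C\setminus(-\infty,0]$ into itself. We write $R=P/Q$, with $P,Q$ coprime and positive on $(0,\infty)$.*

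Thus $P$, $Q$ and $Q+cP$, for $c>0$, have all their roots in $(-\infty,0]$. Examples are the positive constants, $s+1$, and the non-monotonic function $s/(1+s)^2$.

**Definition 4** *Let $s=\exp v(x_i)$ for a coordinate $v$. A child $x_j$ of $x_i$ is conjugate to $s$ if there is $\lambda\neq0$ such that $\varepsilon_j=\exp(\lambda e_j)$ has a density (3) and, for every value of the other parents, $R=\exp(-\lambda f_j)$ is an admissible function of $s$, affine if $\kappa>0$.*

With $y=\exp(\lambda u_j(x_j))$, the equation of such a child is $y=\varepsilon_j/R(s)$. As a function of $s$, its conditional density is proportional to

$$P^{d}\,Q^{\,b-d}\,e^{-\kappa yR}\prod_m(Q+\rho_myP)^{-b_m}. \tag{4}$$

We say that the child *absorbs* the measure $\alpha_j$ and *emits* the measure $\omega_j$, where

$$\alpha_j=d[P]+(b-d)[Q],\qquad \omega_j=\sum_m b_m[Q+\rho_myP].$$

These names refer to the effect of multiplying a density of the form

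$$p(s)\propto s^{a-1}e^{-\theta s}\prod_r(s+r)^{-\nu\{r\}},\qquad s>0, \tag{5}$$

by (4). Here $\theta\ge0$, and $\nu$ is a non-negative, finitely supported measure on $[0,\infty)$. Every density (5) is Lauricella. A family of them is *uniform* if $a$ is fixed, the number of atoms of $\nu$ is bounded, and their masses take finitely many values.

Four lemmas lead to the main theorem. The first is essentially Corollary 9 of Zhang and Hyvärinen (2009). We prove it from their differential equation, because we need it without their condition on zeros.

**Lemma 5** *Let $e^\xi,e^\zeta,e^\eta,e^{\tilde\eta}$ be densities on $\mathbb R$, let $\eta,\tilde\eta,h,g$ be three times differentiable, and let $h$ be non-constant. If*

$$\xi(t)+\eta(w-h(t))=\zeta(w)+\tilde\eta(t-g(w))\quad\text{on }\mathbb R^2,$$

*then $e^\eta$ and $e^{\tilde\eta}$ are classical.*

Lemma 5 applies only to the last child of a reversible variable. The next lemma is the tool for the other children.

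**Lemma 6** *Let $e^\eta$ be a density on $\mathbb R$ and $k$ a non-constant function on an open interval $I$, with $\eta,k$ three times differentiable. Let $W$ be an open interval, and assume that $W=\mathbb R$ or that $k$ is a coordinate. Suppose that, for some function $A$, the functions*

$$\ell_w(s)=A(s)+\eta(w+k(s)),\qquad w\in W,$$

*have rational derivatives of bounded degree, whose residues take finitely many values. Then one of the following holds:*

*(a) $k$ and $\eta'$ are rational.*

*(b) $\exp(\lambda k)$ is rational and $\eta'(x)$ is a rational function of $\exp(\lambda x)$, where $|\lambda|>0$ depends only on $\eta$.*

In the next two lemmas, $h$, $u$ and $e$ have the regularity in A1, and $h$ is non-constant. Precision means inverse variance.

**Lemma 7** *(i) Let $w=h(t)+e$ with $e$ independent of $t$. If $t$ given $w$ is Gaussian with bounded precision, then $h$ is affine and $e$ and $t$ are Gaussian. (ii) If $t=u^{-1}(f+e)$ is Gaussian for every constant $f$ in an open interval, then $u$ is affine.*

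**Lemma 8** *(i) Let $w=h(s)+e$ with $e$ independent of $s$, and let the densities of $s$ given $w$ form a uniform family (5). Then $w$ is conjugate to $s$, with $\lambda$ depending only on the distribution of $e$. The degree of $R$ is one or is at most the bound on the number of atoms. The density of $s$ has the form (5), with parameters $(a,\theta^-,\nu^-)$ satisfying*

$$\theta=\theta^-+\kappa yR',\qquad \nu=\nu^--\alpha+\omega,\qquad \alpha\le\nu^-. \tag{6}$$

*(ii) If the densities of $s=u^{-1}(f+e)$, for constants $f$ in an open interval, form a uniform family, then $u$ is affine in $\log s$.*

We can now list all the situations in which a cause passes for an effect.

**Theorem 9** *Suppose that A1 and A2 hold and that $x_i$ has a child. Then $x_i$ is reversible if and only if there is a coordinate $t=v(x_i)$, with $s=e^t$, for which one row of Table 1 holds. In Situations II and III,*

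$$\nu_*=\nu_0+\sum_{\text{children }j}(\omega_j-\alpha_j),$$

*where $\nu_0$ is obtained by writing the density of $s$ given $pa_i$ in the form (5) for some constant $a$. In these two situations each child absorbs only mass that is already present:*

$$\alpha_j\le\nu_0+\sum_{\text{children }l<j}(\omega_l-\alpha_l). \tag{7}$$

*In all three situations, if $x_i$ has parents, then $v$ is an affine function of $u_i$.*

Table 1: The situations in which $x_i$ is reversible. The variable $\varepsilon$ is independent of $pa_i$, and $\beta_j,\gamma_j$ are functions of the other parents of $x_j$.

| | The cause | Every child $x_j$ | Balance, for all values of $x_{-i}$ |
|---|---|---|---|
| I | $t=\mu(pa_i)+\varepsilon$, with $\varepsilon$ Gaussian | $f_j=\beta_jt+\gamma_j$, and $e_j$ Gaussian with variance $\sigma_j^2$ | $\sum_j\beta_j^2/\sigma_j^2$ is constant |
| II | $s=\sigma(pa_i)\,\varepsilon$, with $\varepsilon$ Lauricella | conjugate to $s$ | $\nu_*=0$ |
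| III | as in II, with $\kappa=0$ | conjugate to $s$, with $\kappa=0$ | $\nu_*=c\,\delta_r$, with $c$ constant and $r=r(x_{-i})>0$ |

All proofs are in the Appendix. Some remarks on the table follow.

By (7), the last child emits nothing in Situation II and at most one atom in Situation III. For $n=2$, the non-Gaussian joint densities are therefore proportional to

$$s^{a-1}y^{d-1}e^{-c_1s-c_2y-c_3sy}\quad\text{or}\quad s^{a-1}y^{d-1}(c_0+c_1s+c_2y+c_3sy)^{-c}.$$

The first form covers Situations II–IV of Zhang and Hyvärinen, and the second covers their Situation V. Both forms are familiar from conditional specification (Arnold et al., 1999).

The new cases have several children. An earlier child may emit any number of atoms, provided that later children remove or merge them.

The theorem also gives a simple criterion. Suppose a variable has parents and a disturbance that is neither Gaussian nor log-Lauricella, for instance one whose density is not log-concave or not analytic. Then neither this variable nor any of its parents is reversible, whatever the other equations are.

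The first corollary below relates the table to the DAG. The second shows that Definitions 2 and 3 cannot be narrowed. A set of variables is *ancestral* if it contains the parents of its members.

**Corollary 10** *(i) If a model is not identifiable, then its restriction to some ancestral set has a variable in one of the situations of Table 1. (ii) If a model has a variable in one of these situations, then adding one suitable childless variable makes it non-identifiable.*

**Corollary 11** *Every log-Lauricella distribution occurs as the disturbance of a reversible variable that has a parent. For every density (3) and every non-constant admissible $R$, affine if $\kappa>0$, the equation $y=\varepsilon/R(s)$ occurs for a child of a reversible variable.*

## 3 EQUIVALENT CAUSAL ORDERINGS

Situations II and III need a last child with a log-gamma or log-beta-prime disturbance. Without such disturbances we can describe all competing models. The true disturbances may still be Gaussian, and the competing ones are restricted only by A1.

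Give each variable that has parents its coordinate $u_j$, and each root the increasing coordinate in which it is standard Gaussian. Call the exchange of two neighbours in an ordering *allowed* if, given their predecessors, they are independent or are jointly Gaussian in these coordinates. The second kind is the arc reversal of Shachter and Kenley (1989), with coefficients that may depend on the predecessors.

**Theorem 12** *Suppose that no variable with parents has a log-gamma or log-beta-prime disturbance. An ordering is causal for some PNL model of the same distribution if and only if both of the following hold:*

*(i) It is reached from the true ordering by allowed exchanges.*

*(ii) Each root of the true model, and each variable whose true disturbance is Gaussian, has constant variance, in the above coordinate, given its new predecessors.*

*At most $n(n-1)/2$ exchanges are needed. Every variable not mentioned in (ii) has the same parents in all these models.*

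## 4 EXAMPLES

We illustrate the two non-Gaussian rows of Table 1. In each example the first two variables, taken alone, form an identifiable model.

### 4.1 ON SITUATION II IN TABLE 1

Let $s$ be standard exponential. Let $\varepsilon_2$ and $\varepsilon_3$ have densities proportional to $e^{-\varepsilon}(1+\varepsilon)^{-2}$ and $\varepsilon e^{-\varepsilon}$, and put

$$y=\frac{\varepsilon_2}{s},\qquad z=\frac{\varepsilon_3}{(1+y)(1+sy)}.$$

With $a=2$ we have $\nu_0=\delta_0$. The child $y$ absorbs $\delta_0$ and emits $2\delta_{1/y}$, which $z$ absorbs. The joint density is

$$p(s,y,z)\propto sz(1+y)^2\exp\{-(1+y)(s+z+syz)\}.$$

It is symmetric in $s$ and $z$, so both $(s,y,z)$ and $(z,y,s)$ are causal orderings, each with a complete DAG.

There are no others. If $y$ came first, we could take $s$ second by symmetry. Lemma 5 would then make $\log\varepsilon_2$ classical, which it is not. If $y$ came last, Theorem 9 and Lemma 5 would make the distribution of $\log y$ given $(s,z)$ classical. Its log-density is $x+2\log(1+e^x)-(s+z+sz)e^x-sz\,e^{2x}$ up to a constant, so this fails too.

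The distribution thus has exactly two DAGs, and they disagree on all three edges. In contrast, Markov equivalence classes (Chickering, 1995) and the faithful classes of Rothenhäusler et al. (2018) are connected by single edge reversals.

### 4.2 ON SITUATION III IN TABLE 1

Let $x_1$ and $e_2$ be standard logistic, and put

$$x_2=\log(2+2\cosh x_1)+e_2.$$

With $s=e^{x_1}$ and $y=e^{x_2}$, this is a conjugate child with $R=s/(1+s)^2$. Define $r>1$ by $r+1/r=2+y$. Then

$$p(s\mid y)\propto s(s+r)^{-2}(s+1/r)^{-2}.$$

Add $z=\varepsilon_3(s+1/r)/(s+r)$, where $\varepsilon_3$ has density proportional to $\varepsilon(1+\varepsilon)^{-4}$. This child merges the two atoms:

$$p(s\mid y,z)\propto s\Big(s+\frac{1/r+zr}{1+z}\Big)^{-4}.$$

Hence $x_1$ is reversible. The construction in Corollary 10(ii) gives a four-variable distribution with $x_1\to x_2$ in one model and $x_2\to x_1$ in another. A non-invertible mechanism therefore need not orient an edge in a larger graph, although it does so for two variables (Zhang & Hyvärinen, 2009, Corollary 10).

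## 5 CONCLUSION

We have determined, for any number of variables, when a cause in a PNL model can be represented as an effect of the other variables. The exceptions involve Gaussian or log-Lauricella disturbances, mechanisms of an explicit form, and an exact balance among the children. Every non-identifiable model contains one of them. It remains open to describe the full equivalence class when log-gamma or log-beta-prime disturbances are present. Section 4.1 shows that such a description must include moves that reverse several edges at once.

## APPENDIX: PROOFS

The joint density is positive and continuous, so the identities between densities used below hold at every point.

**Proof of Lemma 5:** Call the two sides $L(t,w)$. Fixing $w$ shows that $\xi$ is three times differentiable. Where $L_{tw}=-h'\eta''\ne0$, the ratio $L_{tt}/L_{tw}=-1/g'(w)$ does not depend on $t$.

Let $J$ be a component of the non-empty open set $\{\eta''\ne0\}$. On $J$ write $\tau=\eta'$ and $\eta''=F(\tau)$, so that $F'=\eta'''/\eta''$. Differentiating the ratio in $t$ gives equation (4) of Zhang and Hyvärinen (2009), in the form

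$$h'(h''\tau-\xi'')F'-2h'h''F=\xi'''-h'''\tau-\frac{h''}{h'}(\xi''-h''\tau). \tag{8}$$

This holds for every $\tau\in T=\eta'(J)$ and every $t$ with $h'(t)\neq0$. We claim that $F$ is a polynomial of degree at most two.

If $h'h''\equiv0$, then $h$ is affine. Since $e^\xi$ is integrable, $\xi''(t)\ne0$ for some $t$, and (8) makes $F'$ constant.

Otherwise put $\tau_0=\xi''/h''$ on the open set $\{h'h''\ne0\}$. By (8), $(\tau-\tau_0)F'-2F$ is affine in $\tau$. So $F$ is a polynomial of degree at most two on each side of $\tau_0$. This proves the claim if $\tau_0$ takes two values or a value outside $T$. If $\tau_0$ were a constant in $T$, then $\xi'''=\tau_0h'''$, and (8) would give $F(\tau_0)=0$, contrary to the choice of $J$.

By uniqueness for the equation $\tau'=F(\tau)$, a zero of $F$ cannot be reached in finite time. Hence $J=\mathbb R$. If $F$ has degree zero or one, then $\eta'$ is affine or is a constant plus an exponential. If $F$ has degree two, a non-constant solution on all of $\mathbb R$ runs between two real roots and is a logistic curve. Since $e^\eta$ is integrable, these are the three classical cases.

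The two variables are dependent, so $g$ is non-constant, and the same argument applies to $\tilde\eta$. ∎

**Proof of Lemma 6:** We first note a compactness fact. Suppose rational functions $p_l/q_l$ of bounded degree converge pointwise on $I$ to a continuous function $\phi$. Normalize the coefficient vectors of $(p_l,q_l)$ to unit length and pass to a subsequence with limit $(p,q)\ne0$. Then $p=\phi q$, so $q\ne0$. Thus $\phi$ is rational with the same degree bound, and the subsequence converges locally uniformly in $\mathbb C$ off the zeros of $q$.

*Step 1: $S_w=\eta'(w+k)$ is rational.* As $w'\to w$, the quotients $(\ell'_{w'}-\ell'_w)/(w'-w)$ converge pointwise to $S_w'$. So $S_w'$ is rational of bounded degree. Integrate a convergent subsequence around a small circle about a pole of $S_w'$. Each integral equals $2\pi\mathrm i\,c/(w'-w)$, with $c$ in a fixed finite set. The integrals converge, so $c=0$ eventually. All residues of $S_w'$ therefore vanish, and $S_w$ is rational, of degree at most some $D$ independent of $w$.

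*Step 2: this holds for all real $w$.* By the compactness fact, $\partial_wS_w=\eta''(w+k)$ is rational. It is not identically zero for some $w\in W$, because $W+k(I)=\mathbb R$. Since $S_w'=k'\eta''(w+k)$, the function $k'$ is rational, and $k$ is analytic on $I$.

Every real number equals $w+k(s)$ for some $w\in W$ and some $s$ with $k'(s)\ne0$. Inverting $k$ locally shows that $\eta'$ is analytic on $\mathbb R$.

The function $S_w$ is rational of degree at most $D$ exactly when the functions $s^m$ and $s^mS_w$, $0\le m\le D$, are linearly dependent. This means that their determinants at any $2D+2$ points vanish. These determinants are analytic in $w$, so they vanish for all real $w$.

*Step 3: the field of translates.* Let $K$ be the field of meromorphic functions on $\mathbb R$ generated over $\mathbb R$ by the translates of $\eta'$. By Step 2, $\phi\mapsto\phi\circ k$ embeds $K$ in $\mathbb R(s)$. Lüroth's theorem states that every subfield of $\mathbb R(s)$ properly containing $\mathbb R$ is generated over $\mathbb R$ by one element. Thus $K=\mathbb R(\vartheta)$.

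Each translation is an automorphism of $K$, so it sends $\vartheta$ to a Möbius transform of $\vartheta$. The Schwarzian derivative of $\vartheta$ is therefore translation invariant, and hence constant. Up to a real Möbius transformation, $\vartheta(x)$ is then $x$, $e^{\lambda x}$ or $\tan\lambda x$. In the last case $\eta'$ is periodic and $e^\eta$ is not integrable. The other two cases give (a) and (b). The field $K$, and with it $|\lambda|$, depends only on $\eta$. ∎

**Proofs of Lemmas 7 and 8:** For Lemmas 7(i) and 8(i), apply Lemma 6 with $\eta=\log p_e$, $k=-h$, $W=\mathbb R$, and $A$ the log-density of the cause. For Lemma 8(ii), apply it with $k=u$, $w=-f$ and $A=\log|u'|$. In each case $\ell_w$ is the conditional log-density up to a constant. The poles of $\ell_w'$, if any, are simple and lie in $(-\infty,0]$. Those other than $0$ have negative residues.

In case (b) of Lemma 6, write $R=e^{\lambda k}$, $y=e^{\lambda w}$ and $\eta(x)=E(e^{\lambda x})$. Then $E'$ is rational and $\ell_w=A+E(yR)$. In both cases $A'$ is rational. We make two observations.

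*Moving poles.* In case (b), let $z_0\in\mathbb C\setminus\{0\}$ be a pole of $E'$. For all but finitely many $y$, the equation $yR(s)=z_0$ has $\deg R$ simple, finite, non-zero solutions, none of them a pole of $A'$. At each of them, $\ell_w'$ has a pole with the same order and residue as $E'$ has at $z_0$. So these solutions are negative and $z_0$ is real. As $E'$ has no positive pole, we obtain

$$E(z)=d\log z-\sum_{m=1}^Nb_m\log(1+\rho_mz)+\sum_{q\ne0}c_qz^q+\text{const}, \tag{9}$$

with $b_m,\rho_m>0$ and finitely many integers $q$. In case (a), the same argument shows that any pole of $\eta'$ is real, which is impossible. So $\eta$ is a polynomial, and its degree is even and positive by integrability.

*Rational parts.* A function with rational derivative is a rational function plus a linear combination of logarithms. Its rational part is unique up to a constant and depends linearly on the function. Let $V$ be the space of polynomials of degree at most two for Lemma 7, and at most one for Lemma 8. The rational part of $\ell_w$ lies in $V$. Comparing coefficients of $w^{\deg\eta-1}$ gives $k\in V$ in case (a). Comparing coefficients of $y^q$ gives $R^q\in V$ in case (b), whenever $c_q\ne0$.

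*Lemma 7(i).* In case (b), we have $N=0$ because $\ell_w'$ has no poles, so some $c_q\ne0$ by integrability. Each corresponding $R^q$ is a non-constant positive polynomial on $\mathbb R$, and so has degree exactly two. The precision is then a non-constant Laurent polynomial in $y\in(0,\infty)$, contradicting boundedness.

So case (a) holds. The expression $\ell_w''=A''+k''\eta'(w+k)+k'^2\eta''(w+k)$ is a bounded polynomial in $w$. This forces $k''=0$ and then $\eta''$ constant. It follows that $A$ is quadratic.

*Lemma 7(ii).* For $f\ne f'$, the increasing map $t\mapsto u^{-1}(u(t)+f'-f)$ carries one Gaussian distribution to another, so it is affine. It has no fixed point, so it is a translation, say by $\delta$. Thus $u'$ has period $\delta$. As $f'$ varies, $\delta$ fills an interval, so $u'$ is constant.

*Lemma 8(i).* In case (a), $k$ is affine, and the rational parts give $-\theta(w)=\text{const}+k'\eta'(w+k(1))$. This polynomial has odd degree, contradicting $\theta\ge0$. So case (b) holds.

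If $c_q\ne0$, then $R^q$ is affine, so $q=\pm1$, and only one of these two values can occur. Choose the sign of $\lambda$ so that $c_{-1}=0$, taking $\lambda>0$ if both coefficients vanish. This choice depends only on $\eta$. With $\kappa=-c_1$, equation (9) and integrability give (3), and $R$ is affine if $\kappa>0$.

If $N=0$, then $\kappa>0$, so $R$ is affine and positive on $(0,\infty)$, and hence admissible. If $N\ge1$, then for all but finitely many $c>0$ the $\deg R$ distinct solutions of $R(s)=-c$ are negative poles of a single $\ell_w'$. This bounds $\deg R$. It also gives admissibility. Indeed, suppose $R$ took a value in $(-\infty,0]\cup\{\infty\}$ at a point of $\mathbb C\setminus(-\infty,0]$. By the open mapping theorem it would take a whole interval of negative values nearby.

Dividing (5) by (4) shows that the density of $s$ has the form (5), with a real $\theta^-$ and a signed measure $\nu^-$ satisfying the two equalities in (6). Neither depends on $y$. Letting $y\to0$ gives $\theta^-\ge0$. For any fixed $r$, coprimality of $P$ and $Q$ allows us to choose $y$ with $\omega\{r\}=0$. Then $\nu^-\{r\}-\alpha\{r\}=\nu\{r\}\ge0$. Finally $\alpha\ge0$, since either $b>d$ or $Q$ is constant.

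*Lemma 8(ii).* An affine function cannot map $(0,\infty)$ onto $\mathbb R$, so case (b) holds. Then $R$ is a rational diffeomorphism of $(0,\infty)$, and it maps $\{0,\infty\}$ onto itself. Also $A'=R''/R'-R'/R$.

Suppose $R$ had a critical point $s_0$ with $R(s_0)\notin\{0,\infty\}$. Then $s_0\notin\{0,\infty\}$, and for all but finitely many $w$ the function $\ell_w'$ would have a positive residue at $s_0$. This is impossible.

So $R$ is ramified only over $0$ and $\infty$. If it has $M$ distinct zeros and poles on the Riemann sphere, the Riemann–Hurwitz formula reads $2\deg R-2=2\deg R-M$. Hence $M=2$, $R=Cs^q$, and $u$ is affine in $\log s$. ∎

**Proof of Theorem 9:** For $l\ge i$, let $p_l$ be the conditional density of $x_i$ given $(x_j)_{j\le l,\,j\ne i}$. As functions of $x_i$,

$$p_l\propto p_{l-1}\cdot p_{e_l}\big(u_l(x_l)-f_l(pa_l)\big),\qquad l>i. \tag{10}$$

*Sufficiency.* In Situation I, (10) makes $p_n$ Gaussian in $t$, with the constant precision $1/\mathrm{Var}\,\varepsilon+\sum_j\beta_j^2/\sigma_j^2$. In Situations II and III, (4) and (10) make the density of $s$ proportional to $s^{a-1}e^{-\theta s}$ and $s^{a-1}(s+r)^{-c}$, respectively. Each of these is a location family in $t$. Its location is a smooth function of the ratio of the values of $p_n$ at two fixed points. By (10), that ratio is three times differentiable in $x_{-i}$. Hence (2) holds with the given $v$.

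*Necessity.* Assume (2). We prove all the assertions for the coordinate $v$ in (2), up to a constant factor.

As in Peters et al. (2011), consider first the last child $x_j$, for which $p_j=p_n$. Fix the variables other than $x_i$ and $x_j$ at values for which $f_j$ is non-constant in $x_i$. Lemma 5 applies to the distribution of $(v(x_i),u_j(x_j))$ given the other predecessors of $x_j$. It shows that $\tilde e$ is classical.

We now descend from $l=n$ to $l=i+1$. At step $l$ we fix the variables before $x_l$ other than $x_i$. If $f_l$ is constant in $x_i$ at these values, then $p_{l-1}=p_l$, and $f_l$ trivially has the required form there.

Suppose $\tilde e$ is Gaussian. Then $p_n$ is Gaussian in $t$ with constant precision. At each non-trivial step, Lemma 7(i) shows that $e_l$ is Gaussian, that $f_l$ is affine in $t$, and that $p_{l-1}$ is Gaussian. By (10) its precision is at most that of $p_l$, so the induction continues.

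If $x_i$ has parents, the range of $f_i$ contains an open interval. Lemma 7(ii) then shows that $u_i$ is affine in $t$. In either case $p_i$ has constant variance, and comparing the precisions of $p_i$ and $p_n$ gives the balance in Situation I.

Suppose $\tilde e$ is not Gaussian. Rescale $v$ so that $\exp\tilde e$ is gamma or scaled beta-prime. The densities $p_n$ of $s$ then form a uniform family. In the first case $\nu=0$. In the second, $\theta=0$ and $\nu=c\delta_r$.

Assume the densities $p_l$ form a uniform family. At each non-trivial step, Lemma 8(i) shows that $x_l$ is conjugate and that $p_{l-1}$ has the form (5) and satisfies (6). The number $\lambda$ and the parameters in (3) do not depend on the fixed values, and $\deg R$ is bounded. By (6), the densities $p_{l-1}$, taken over all conditioning values, again form a uniform family.

At the end of the induction $p_i$ is Lauricella. If $x_i$ has parents, Lemma 8(ii) shows that $u_i$ is affine in $\log s$. In either case $s=\sigma(pa_i)\varepsilon$ with $\varepsilon$ Lauricella. Summing (6) over the children gives the balance and (7).

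In the beta-prime case, the final value $\theta=0$ is the sum of the initial value of $\theta$ and the non-negative terms $\kappa yR'$. Every child has a non-constant $R$ for some values of its other parents. Hence all the parameters $\kappa$ vanish, which is Situation III. ∎

**Proof of Corollary 10:** (i) We use the deletion argument of Peters et al. (2011). Take a second model with the same distribution, and a variable that is childless in it. Its equation there has the form (2). If it has a child in the first model, it is reversible, and Theorem 9 applies.

Otherwise, in both models its parents are the variables on which its conditional distribution given all the others depends, by A2. So its parents agree. Delete it and repeat. The remaining set is always ancestral, and if no reversible variable is met, the two DAGs coincide.

(ii) Define a new variable by $v(x_i')=g(x_{-i})+\tilde e'$, where $\tilde e'$ is a fresh independent copy of $\tilde e$. Its parents are the variables on which $g$ depends. Given $x_{-i}$, the variables $x_i$ and $x_i'$ are independent and identically distributed. Exchanging their names therefore gives a second model of the same distribution, and in that model $x_i$ is childless. ∎

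**Proof of Corollary 11:** For the first claim, take a root $x_0$ and put $x_i=x_0+e_i$ and $s=\exp(\lambda x_i)$. For the second, let $s$ be a root with density proportional to $s^{a-1}e^{-s}P^{-d}Q^{d-b}$, with $a$ large enough for integrability, and add the prescribed child.

In both cases the density of $s$ given the other variable has the form (5). Its atoms have constant masses and smoothly varying positions. This is immediate in the first case. In the second, the polynomials $Q+cP$, $c>0$, have constant degree. Their roots are simple, because near a multiple root $R$ would take negative values at non-real points. The roots are therefore smooth in $c$.

For each atom, of mass $m$ at position $r$, add a child $\varepsilon'/(s+r)$, where $\varepsilon'$ is gamma with shape $m$. By (4) this child removes the atom and emits nothing. If there is no atom, add one child $\varepsilon'/s$ with $\varepsilon'$ gamma. The final conditional distribution of $s$ is gamma with constant shape, so $s$ is reversible. ∎

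**Proof of Theorem 12:** We argue by induction on the number of variables, in a class larger than the PNL models. In this class the variables are ordered, and the distribution of each given its predecessors is of one of two types:

- *Type G:* Gaussian in the fixed coordinate, with bounded precision.
- *Type N:* given by one of the original equations, with parents and a non-classical disturbance.

The true model belongs to this class. Let $x_i$ be last in the ordering of a competing PNL model, so that the equation in (2) holds. Define $p_l$ as before. We show that $x_i$ can be moved to the end by allowed exchanges. If no later conditional distribution depends on $x_i$, these are all exchanges of independent variables.

Otherwise, take the last variable whose conditional distribution depends on $x_i$, and fix values of its other predecessors at which it does so. By Lemma 5 it is not of type N. Lemma 7(i), with this variable in the role of $t$, shows that $\tilde e$ is Gaussian.

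Now descend in $l$, assuming that $p_l$ is Gaussian in $v(x_i)$ with bounded precision. If $x_l$ has type N, Lemma 7(i) shows that its equation does not involve $x_i$.

If $x_l$ has type G, the conditional log-density of the pair is quadratic in each variable separately. It is therefore a polynomial of degree at most two in each. Both precisions are bounded, so the terms of total degree three and four vanish, and the pair is jointly Gaussian. Removing either variable from the conditioning set of the other does not increase its precision.

Thus every exchange is allowed, and the variables other than $x_i$ keep their types. In this case $p_i$ is Gaussian in $v(x_i)$, so by Lemma 7(ii) the variable $x_i$ is not of type N. It is Gaussian both in $v$ and in its fixed coordinate, and these two coordinates are therefore affinely related.

Delete $x_i$ and repeat. This uses at most $n(n-1)/2$ exchanges and proves (i). A variable of type N takes part only in independent exchanges, so it keeps its equation and its parents.

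Finally, consider any ordering reached by allowed exchanges. Variables of type N keep their equations, and the others remain conditionally Gaussian. Their conditional means and variances remain three times differentiable, since a Gaussian exchange changes intercepts, slopes and variances by rational formulas. If such a conditional distribution has constant variance, it is a PNL equation. Conversely, if it is a PNL equation, then either it has no parents or Lemma 7(ii) applies, and in both cases its variance is constant. This gives (ii) and completes the proof. ∎

## References

Arnold, B. C., Castillo, E., & Sarabia, J. M. (1999). *Conditional Specification of Statistical Models*. Springer.

Bondesson, L. (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *Proc. UAI*.

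Hoyer, P. O., Janzing, D., Mooij, J., Peters, J., & Schölkopf, B. (2009). Nonlinear causal discovery with additive noise models. *NIPS 21*.

Peters, J., Mooij, J., Janzing, D., & Schölkopf, B. (2011). Identifiability of causal graphs using functional models. *Proc. UAI*. arXiv:1202.3757.

Peters, J., Mooij, J., Janzing, D., & Schölkopf, B. (2014). Causal discovery with continuous additive noise models. *JMLR*, 15. arXiv:1309.6779.

Piliszek, A., & Wesołowski, J. (2016). Kummer and gamma laws through independences on trees: another parallel with the Matsumoto–Yor property. *J. Multivariate Analysis*, 152. arXiv:1511.00116.

Rothenhäusler, D., Ernest, J., & Bühlmann, P. (2018). Causal inference in partially linear structural equation models. *Annals of Statistics*, 46. arXiv:1607.05980.

Shachter, R. D., & Kenley, C. R. (1989). Gaussian influence diagrams. *Management Science*, 35.

Uemura, K., et al. (2022). A multivariate causal discovery based on post-nonlinear model. *Proc. CLeaR*.

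Xia, X., Chen, L., Hu, Y., & Li, C. (2026). Learning a directed acyclic graph with additive heteroscedastic errors. arXiv:2605.26515.

Zhang, K., & Hyvärinen, A. (2009). On the identifiability of the post-nonlinear causal model. *Proc. UAI*. arXiv:1205.2599.
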